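# A direct proof of de la Peña's bound on the moment generating function of a sum of dependent variables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We give a short proof of de la Peña's decoupling theorem: if $\{x_i\}$ is a sequence of nonnegative random variables and $\{y_i\}$ is any *conditionally independent* sequence *tangent* to it, then $(\mathrm E\sqrt{x_1\cdots x_n})^2\le \mathrm E(y_1\cdots y_n)$. For real sequences related in the same way, and every real $\lambda$, this gives

$$(*)\qquad \mathrm E\exp\Big(\lambda\sum_{i=1}^n x_i\Big)\le\sqrt{\mathrm E\exp\Big(2\lambda\sum_{i=1}^n y_i\Big)}.$$

The proof is a single induction whose step is the Cauchy–Schwarz inequality. It dispenses with the product martingale on which the original argument rests. Since nothing is divided, zero values and infinite expectations need no separate treatment.

*Key words:* Decoupling, tangent sequences, moment generating function, Cauchy–Schwarz inequality.

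*A.M.S. Classification:* 60 E 15, 60 G 50.

RÉSUMÉ. – Nous démontrons directement l'inégalité $(*)$ de de la Peña, pour une suite réelle $\{x_i\}$ et toute suite tangente conditionnellement indépendante $\{y_i\}$. La preuve est une récurrence fondée sur l'inégalité de Cauchy–Schwarz, sans martingale produit, sans division et sans hypothèse d'intégrabilité.

## 0. INTRODUCTION

In this note we reprove the main result of de la Peña [1], namely Theorems 1 A and 1 B of that paper together with their exponential form $(*)$. The idea is to write the right side of the Cauchy–Schwarz inequality as a double integral. For a probability measure $\mu$ on $[0,\infty)$ and a Borel function $f\ge0$,

$$\Big(\int\mu(ds)\,\sqrt s\,f(s)\Big)^2\le\iint\mu(ds)\,\mu(dt)\;t\,f(s)^2. \tag{0.1}$$

Thus a square can be moved past an integral sign, provided that the factor $\sqrt s$ is replaced by an independent copy $t$ of $s$. Now let $x_1,\dots,x_n\ge0$, and let $\mu_i$ be the law of $x_i$ given $x_1=s_1,\dots,x_{i-1}=s_{i-1}$. Moving the square past $n$ nested integrals, from the outside in, gives

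$$\Big(\int\mu_1(ds_1)\sqrt{s_1}\cdots\int\mu_n(ds_n)\sqrt{s_n}\Big)^2\le\iint\mu_1(ds_1)\mu_1(dt_1)\,t_1\cdots\iint\mu_n(ds_n)\mu_n(dt_n)\,t_n. \tag{0.2}$$

The left side is $(\mathrm E\sqrt{x_1\cdots x_n})^2$. The right side is $\mathrm E(y_1\cdots y_n)$, where $y_i$ is a second, conditionally independent draw from the law that produced $x_i$. This is already the inequality for the standard decoupled sequence, and that sequence has appeared by itself, as the extra variables of integration.

Decoupling reduces questions about dependent variables to questions about variables that become independent after conditioning. Moment comparisons for tangent sequences go back to Zinn [11] and Hitczenko [7], and a related principle for limit theorems to Jakubowski [8]. The general construction of a decoupled sequence is due to Kwapień and Woyczyński (see [10]). Inequality $(*)$ was proved in [1], where a contribution of Klass is acknowledged. It was extended in [2] to obtain exponential bounds for martingales and ratios. The monograph [3] covers the subject, and [5] contains recent analogues for second moments.

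The closest earlier argument, and the simplest known to us, is the one in [1]. With $m_i=\mathrm E(x_i\mid\mathcal F_{i-1})$, it has three steps:

1. Introduce the martingale $L_n=\prod_{i\le n}(x_i/m_i)$ and show that $\mathrm EL_n=1$. This takes an induction, left to the reader in [1].
2. Write $\sqrt{\prod x_i}=\sqrt{L_n}\,\sqrt{\prod m_i}$ and separate the two factors by Hölder's inequality.
3. Identify $\mathrm E\prod m_i$ with $\mathrm E\prod y_i$.

The splitting in step 2 recurs in later work; see, for example, the proof of Theorem 2.1 in [4]. Steps 1 and 2 presuppose $0<m_i<\infty$. A further, routine argument is needed for indicator variables, where $0/0$ occurs, and for infinite conditional means.

Our proof for a general decoupled sequence keeps step 3, which only unpacks the hypothesis. One induction, about as long as the verification of $\mathrm EL_n=1$ alone, replaces steps 1 and 2 and the discussion of degenerate cases. The original proof was already short. What is saved is the auxiliary process, the identity for its mean, and all division.

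The technique itself is old. Repeated Cauchy–Schwarz with a variable duplicated at each step is familiar from the theory of uniformity norms (Gowers [6]). Conditioning on the first step to handle the second moment of a product along a random path occurs in Knuth's analysis of tree-size estimation [9]. We have not found the present argument in the literature on decoupling, and we claim only the proof, not the inequalities.

Section 1 fixes the terminology and recalls the construction of a decoupled sequence. Section 2 contains the proof.

## 1. DEFINITIONS AND EXAMPLES

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be a filtration, with $\mathcal F_0$ not necessarily trivial. We write $\mathcal L(\cdot\mid\cdot)$ for conditional laws. The following notions are those of [1].

DEFINITION 1. — *Two adapted sequences $\{x_i\}$ and $\{y_i\}$ are* tangent *if $\mathcal L(x_i\mid\mathcal F_{i-1})=\mathcal L(y_i\mid\mathcal F_{i-1})$ for each $i\ge1$.*

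DEFINITION 2. — *Given a $\sigma$-field $\mathcal G$, an adapted sequence $\{y_i\}$ is* $\mathcal G$-conditionally independent *if its terms are independent given $\mathcal G$ and $\mathcal L(y_i\mid\mathcal G)=\mathcal L(y_i\mid\mathcal F_{i-1})$ for each $i\ge 1$. If it is also tangent to $\{x_i\}$, we call it a* decoupled version *of $\{x_i\}$.*

The next proposition is the standard construction [10], which [1] quotes without proof. It is needed only for the assertions of existence, and we include it to keep the note self-contained.

PROPOSITION 1. — *On an enlarged probability space, every sequence $\{x_i\}$ of real random variables has a decoupled version, with $\mathcal G=\sigma(\{x_i\})$.*

*Proof.* — Let $F_i$ be a regular conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. Adjoin an i.i.d. sequence $\{u_i\}$, uniform on $(0,1)$ and independent of $\mathcal G$. Put

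$$y_i=\inf\{t:F_i(t)\ge u_i\},\qquad \mathcal F_i=\sigma(x_1,u_1,\dots,x_i,u_i).$$

Then $\{y_i\le t\}=\{u_i\le F_i(t)\}$, so both sequences are adapted. The independence of the $u_j$ from each other and from $\mathcal G$ gives

$$\mathrm P(x_i\le t\mid\mathcal F_{i-1})=F_i(t)=\mathrm P(y_i\le t\mid\mathcal F_{i-1}),$$

$$\mathrm P(y_1\le t_1,\dots,y_n\le t_n\mid\mathcal G)=\prod_{i=1}^nF_i(t_i).$$

These are the conditions of Definitions 1 and 2. ∎

*Example* 1 (from [1]). – Let $x_1,\dots,x_n$ be drawn without replacement from a finite population. Just before $x_i$ is drawn, make an extra draw $y_i$ from the remaining items and put it back. Then $\{y_i\}$ is a decoupled version of $\{x_i\}$.

*Example* 2. – Let $U,V\ge0$, and let $U'$ be a copy of $U$ independent of $(U,V)$. Take $\mathcal F_0$ trivial, $\mathcal F_1=\mathcal F_2=\sigma(U,V,U')$ and $\mathcal G=\sigma(U,V)$. Then $(y_1,y_2)=(U'^2,V^2)$ is a decoupled version of $(x_1,x_2)=(U^2,V^2)$.

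*Note.* — Expectations and conditional expectations of nonnegative variables take values in $[0,\infty]$, with $0\cdot\infty=0$. Relations between random variables hold almost surely. We use the tower property, the extraction of measurable factors, the product rule for conditionally independent variables, and the Cauchy–Schwarz inequality

$$\big(\mathrm E(UV\mid\mathcal H)\big)^2\le\mathrm E(U^2\mid\mathcal H)\,\mathrm E(V^2\mid\mathcal H). \tag{1.1}$$

All four extend from bounded nonnegative variables to $[0,\infty]$-valued ones by monotone convergence.

## 2. MAIN INEQUALITIES

We keep the numbering of [1]. No integrability is assumed, and the variables may vanish.

THEOREM 1 A. — *Every sequence $\{x_i\}$ of nonnegative random variables has, on an enlarged probability space, a decoupled version $\{y_i\}$ with $\mathcal G=\sigma(\{x_i\})$ such that, for all $n$,*

$$\mathrm E\sqrt{x_1\cdots x_n}\le\sqrt{\mathrm E(y_1\cdots y_n)}. \tag{2.1}$$

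THEOREM 1 B. — *Let $\{x_i\}$ be nonnegative and adapted to a filtration $\{\mathcal F_i\}$. Then (2.1) holds for every $\sigma$-field $\mathcal G$ and every $\mathcal G$-conditionally independent sequence $\{y_i\}$ tangent to $\{x_i\}$.*

*Proof.* — By Proposition 1 it suffices to prove Theorem 1 B. Write $\mathrm E_k=\mathrm E(\,\cdot\mid\mathcal F_k)$ and $m_k=\mathrm E_{k-1}x_k$. We show, for $k=n,n-1,\dots,0$, that

$$\big(\mathrm E_k\sqrt{x_{k+1}\cdots x_n}\,\big)^2\le\mathrm E_k(m_{k+1}\cdots m_n). \tag{2.2}$$

For $k=n$ the products are empty and both sides equal $1$. If (2.2) holds for some $k\ge1$, then

$$\begin{aligned}
\big(\mathrm E_{k-1}\sqrt{x_k\cdots x_n}\,\big)^2
&=\Big(\mathrm E_{k-1}\big[\sqrt{x_k}\;\mathrm E_k\sqrt{x_{k+1}\cdots x_n}\,\big]\Big)^2\\
&\le m_k\,\mathrm E_{k-1}\Big[\big(\mathrm E_k\sqrt{x_{k+1}\cdots x_n}\,\big)^2\Big]&&\text{by (1.1)}\\
&\le \mathrm E_{k-1}(m_k\cdots m_n)&&\text{by (2.2)},
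\end{aligned}$$

since $x_k$ is $\mathcal F_k$-measurable and $m_k$ is $\mathcal F_{k-1}$-measurable. This is (2.2) for $k-1$.

By Definitions 1 and 2, $m_i=\mathrm E(y_i\mid\mathcal G)$ and hence $m_1\cdots m_n=\mathrm E(y_1\cdots y_n\mid\mathcal G)$. Cauchy–Schwarz and the case $k=0$ of (2.2) now give

$$\big(\mathrm E\sqrt{x_1\cdots x_n}\,\big)^2\le\mathrm E\Big[\big(\mathrm E_0\sqrt{x_1\cdots x_n}\,\big)^2\Big]\le\mathrm E(m_1\cdots m_n)=\mathrm E(y_1\cdots y_n).\qquad ∎$$

In Example 2, inequality (2.1) reads $\mathrm E\,UV\le\sqrt{\mathrm EU^2\,\mathrm EV^2}$. So the theorem contains the Cauchy–Schwarz inequality, which is the only inequality used to prove it. Taking $U=V$ gives equality. When $U$ is a fair Bernoulli variable, this is Hitczenko's example of sharpness reported in [1].

COROLLARY 1. — *Let $\{x_i\}$ be any sequence of real random variables and $\{y_i\}$ any decoupled version of it; one exists by Proposition 1. Then $y_i$ has the same law as $x_i$ for each $i$, and $(*)$ holds for all $n$ and all real $\lambda$.*

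*Proof.* — The laws agree by taking expectations in Definition 1. Definitions 1 and 2 are preserved when one Borel function is applied to all the variables. Hence $\{e^{2\lambda y_i}\}$ is a decoupled version of $\{e^{2\lambda x_i}\}$, and (2.1) for this pair is $(*)$. ∎

Because zero values are allowed, the inequality for events in [1, Corollary 3] is a special case of the theorem.

COROLLARY 2. — *Let $\{A_i\}$ and $\{B_i\}$ be events such that $\{1_{B_i}\}$ is a decoupled version of $\{1_{A_i}\}$. Then*

$$\mathrm P(A_1\cap\dots\cap A_n)^2\le\mathrm P(B_1\cap\dots\cap B_n).$$

*Remark.* — The same induction gives the weighted form of the inequality from [2]. In the setting of Theorem 1 B, let $g\ge0$ be $\mathcal G$-measurable, and replace (2.2) by

$$\big(\mathrm E_k[g\sqrt{x_{k+1}\cdots x_n}\,]\big)^2\le\mathrm E_k(g^2m_{k+1}\cdots m_n).$$

The case $k=n$ is $(\mathrm E_ng)^2\le\mathrm E_n(g^2)$, and the induction step is unchanged. Since $g^2m_1\cdots m_n=\mathrm E(g^2y_1\cdots y_n\mid\mathcal G)$, we obtain

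$$\mathrm E\big(g\sqrt{x_1\cdots x_n}\,\big)\le\sqrt{\mathrm E(g^2\,y_1\cdots y_n)}.$$
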